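# Monotone 2-CNF with Hidden Variables Is Hard to Learn Even with Membership Queries, Assuming Subexponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns, Schapire and Sellie proposed hidden variables as a middle ground between PAC and agnostic learning, and asked whether $k$-CNF formulas can be learned in that model. We show that they cannot be learned even with membership queries, assuming that learning with errors (LWE) in dimension $\lambda$ is $2^{\lambda^\alpha}$-hard for some $\alpha>1/2$. For one fixed monotone read-once 2-CNF formula, with arbitrary independent distributions on the visible and hidden variables, coming within $n^{-o(1)}$ of the Bayes error takes superpolynomial time. Under the same assumption, this formula is efficiently learnable with queries exactly when the number of possible hidden assignments is polynomially bounded. A monotone read-once formula of depth three is not even weakly learnable, on instances whose Bayes error tends to zero. For halfspaces with hidden coefficients, the polynomial LWE assumption gives hardness at inverse-polynomial accuracy. The proofs use a cryptosystem that stays secure when an adversary may repeatedly see a one-bit function of a fresh secret key.

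**Keywords:** computational learning theory, hidden variables, membership queries, probabilistic concepts, coverage functions

## 1. Introduction

Efficient agnostic learning is rarely possible, so it is natural to look for models that assume less than the PAC model but still assume something. Kearns, Schapire and Sellie (1994), following Kearns and Schapire (1994), studied one such model. A simple formula determines the label, but some of its variables are hidden, and these are distributed independently of the visible ones. They gave an efficient algorithm for $k$-term DNF and left $k$-CNF open. Their evidence of difficulty was the formula

$$\Phi_n(x,y)=(x_1\vee y_1)\wedge\cdots\wedge(x_n\vee y_n),$$

whose Bayes optimal predictor can require exponential size when $y$ is hidden. They also asked whether membership queries are ever useful in agnostic learning.

Feldman (2009) showed that queries are useless in distribution-free agnostic learning. His simulation invents answers to the queries, which is legitimate because the target is unrestricted. With hidden variables the answers must be consistent with a formula, and there is good reason to expect that queries will help. When nothing is hidden, they allow us to learn all monotone CNF and DNF formulas (Valiant, 1984; Angluin, 1988) and all monotone read-once formulas (Angluin, Hellerstein & Karpinski, 1993).

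In this paper we show that neither of these results survives the hiding of variables. Under the subexponential LWE assumption of Section 2.3, we prove the following for distribution-free learning with membership queries.

- For $\Phi_n$, achieving excess error $n^{-o(1)}$ takes time more than $n^{(\log n)^c}$ for a constant $c>0$ (Theorem 4).
- For $\Phi_n$, polynomial time is achievable exactly when the hidden distribution is restricted to polynomially many assignments (Theorem 2 and Corollary 1).
- For a fixed monotone read-once formula of depth three, no polynomial-time learner does noticeably better than guessing, on instances with Bayes error $o(1)$ (Theorem 5).

For halfspaces with hidden coefficients, we obtain hardness at inverse-polynomial accuracy from polynomial LWE alone (Theorem 6). In all cases the hypothesis may be any circuit. The result for $\Phi_n$ does not reach constant excess error. Also, our hidden variables are correlated with one another, as the model permits.

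Several earlier results are relevant. The functions induced by $\Phi_n$ are the complements of coverage functions. Feldman and Kothari (2014) reduce the learning of decision trees to the learning of coverage functions, and Vardi (2026) proves decision trees hard under subexponential LWE. Hardness from random examples alone can therefore be assembled from known results. That route is closed once queries are allowed, because decision trees then become learnable (Bshouty, 1995). The usual way to disable queries is to have the target verify a digital signature (Angluin & Kharitonov, 1995). This does not apply directly either: once $y$ is fixed, $\Phi_n$ is a monotone conjunction, which cannot even test whether two visible variables agree.

We instead treat the hidden assignment as a random secret key, so that each query leaks one bit about a fresh key. This is a form of continual leakage (Brakerski, Kalai, Katz & Vaikuntanathan, 2010; Dodis, Haralambiev, López-Alt & Wichs, 2010). The closest model is that of Agrawal, Dodis, Vaikuntanathan and Wichs (2013). From this work we take the strategy of confining the keys to a subset that leakage cannot detect. Those schemes are based on groups, whereas we need decryption simple enough to be simulated by a random conjunction.

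Our scheme adapts lattice predicate encryption (Gentry, Peikert & Vaikuntanathan, 2008; Agrawal, Freeman & Vaikuntanathan, 2011; Agrawal, Boyen, Vaikuntanathan, Voulgaris & Wee, 2012). Predicate encryption has been used before against bounded leakage (Nishimaki & Yamakawa, 2019). Each ciphertext carries a tag, and each key opens a noticeable fraction of the tags. A single parity condition guarantees that a key fails on a given tag. The statistical query lower bound for parities (Kearns, 1998; Blum et al., 1994) then shows that the learner would not notice if every key failed on the tag of the test example.

The paper is organized as follows. Section 2 defines the model. Section 3 gives two positive results that locate the difficulty. Section 4 constructs the cryptosystem, and Section 5 derives the lower bounds and an application to coverage functions. Section 6 lists open problems.

## 2. Definitions and models

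Logarithms are base two, and $[m]=\{1,\dots,m\}$.

### 2.1. Hidden variable problems

Let $f(x,y)$ be a boolean function of *visible* variables $x$ and *hidden* variables $y$. An *instance* consists of a distribution $D$ on $x$ and a distribution $\mu$ on $y$, drawn independently. It induces the p-concept

$$p(x)=\Pr_{y\sim\mu}[f(x,y)=1].$$

The *Bayes predictor* $b_p$ outputs 1 when $p(x)\ge1/2$, and its error is the *Bayes error*. The *excess error* of a boolean hypothesis $h$ is its error minus the Bayes error. It equals

$$\mathbf E_{x\sim D}\big[\,|2p(x)-1|\cdot\mathbf 1[h(x)\ne b_p(x)]\,\big].\tag{1}$$

If $h$ is obtained by thresholding a real function $\hat p$ at $1/2$, then (1) is at most $2\,\mathbf E|\hat p-p|$. Lower bounds for prediction therefore apply also to estimating $p$.

An instance has *gap* $\Gamma$ if $|2p(x)-1|\ge\Gamma$ throughout the support of $D$.

### 2.2. The learning model

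A *random example* is a pair $(x,f(x,y))$ with $x\sim D$ and $y\sim\mu$. A *membership query* at a chosen $x$ returns $f(x,y)$ for a fresh $y\sim\mu$. A *learner of time $T$* uses examples and queries, runs for at most $T$ steps, and outputs a boolean circuit $h$. The circuit itself makes no queries. We call $f$ *efficiently learnable* if, on every instance, excess error $\epsilon$ can be achieved with probability $2/3$ in time polynomial in $n$ and $1/\epsilon$.

Our hard instances are determined by a random string, the *public key*, which is given to the learner. Such a family is *$T$-hard* if, for all large $n$, every learner of time $T=T(n)$ satisfies

$$\Big|\Pr_{x\sim D}[h(x)=b_p(x)]-\tfrac12\Big|\le\frac1T$$

with probability at least $1-1/T$ over the public key and the run. By (1), a $T$-hard family with gap $\Gamma$ and $T>6$ forces excess error greater than $\Gamma/3$ with that probability.

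### 2.3. The LWE assumption

For a dimension $\lambda$, let $q$ be the least prime that is at least $\lambda^6$. Fix an efficiently samplable noise distribution $\chi$ on the integers in $[-\lambda,\lambda]$, such as a truncated discrete Gaussian of width $2\sqrt\lambda$.

Let $A\in\mathbb Z_q^{\lambda\times\lambda^3}$ and $s\in\mathbb Z_q^\lambda$ be uniform, and let $\eta$ have independent entries from $\chi$. Write $\mathrm{Adv}(\lambda,S)$ for the largest advantage of a circuit of size $S$ in distinguishing $(A,A^{\top}s+\eta)$ from uniform (Regev, 2009). We use two assumptions, each required to hold for all large $\lambda$.

- *Polynomial LWE:* $\mathrm{Adv}(\lambda,\lambda^C)\le\lambda^{-C}$ for every constant $C$.
- *LWE($\alpha$):* $\mathrm{Adv}(\lambda,2^{\lambda^\alpha})\le2^{-\lambda^\alpha}$.

By *subexponential LWE* we mean LWE($\alpha$) for some $\alpha\in(1/2,1)$. The known attacks on these parameters take time $2^{\Omega(\lambda)}$.

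## 3. Tractable cases

The two results in this section are unconditional and use known methods. They show what a hard instance must look like.

### 3.1. Simple predictors always exist

Kearns, Schapire and Sellie remarked that they knew no case in which the Bayes predictor lacks a simple approximation. Maurey's sampling argument (see Barron, 1993) shows that there is none.

**THEOREM 1** *For every $f$, every instance and every $\epsilon>0$, some majority vote of $m=\lceil1/\epsilon^2\rceil$ functions of the form $f(\cdot,y)$ has excess error at most $\epsilon$.*

**Proof:** Draw $y^1,\dots,y^m$ from $\mu$, and let $\hat p$ be the average of the functions $f(\cdot,y^i)$. For each $x$ we have $\mathbf E|\hat p(x)-p(x)|\le1/(2\sqrt m)$. So some draw has $\mathbf E_D|\hat p-p|\le\epsilon/2$. Threshold this $\hat p$ at $1/2$. □

For $k$-CNF there are at most $2^{m(2n+1)^k}$ such votes. For fixed $k$, empirical error minimization therefore learns from polynomially many examples, and the only possible obstacle is computational.

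### 3.2. Queries suffice when there are few hidden assignments

Chakrabarty and Huang (2012) reconstruct coverage functions of small support from exact values. Our queries give only estimates. We use the low-rank viewpoint of Beimel et al. (2000) and control the errors by a convex program, in the manner of Liu and Moitra (2024) and Golowich, Liu and Shetty (2025).

**THEOREM 2** *Given that $\mu$ is supported on at most $N$ assignments, $\Phi_n$ can be learned with membership queries in time polynomial in $n$, $N$ and $1/\epsilon$.*

**Proof:** For $0\le t\le n$, arrange the values of $p$ in a matrix with rows indexed by $x_{\le t}$ and columns by $x_{>t}$. A conjunction gives a matrix of rank at most one, so this matrix has rank at most $N$.

Draw $x^1,\dots,x^m$ from $D$, where $m=\lceil24(n+1)N/\epsilon\rceil$. Call $x$ *spanned* if, for every $t$, its row is a linear combination of the sample's rows, and its column of the sample's columns, each with coefficients of $\ell_1$-norm at most $N$.

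Among any $m+1$ vectors spanning at most $N$ dimensions, a basis of maximum volume expresses the others with coefficients in $[-1,1]$. By symmetry, a fresh $x\sim D$ fails to be spanned with probability at most $2(n+1)N/(m+1)\le\epsilon/12$. So with probability $5/6$, the points that are not spanned have weight at most $\epsilon/2$.

Let $\tau=\epsilon/(20nN^2)$. By repeated queries we obtain, with probability $5/6$, estimates $\tilde p$ within $\tau$ of $p$ at all points $x^i_{\le t}\,\sigma\,x^j_{>t+1}$ with $\sigma\in\{0,1\}$.

On input $x$, the hypothesis solves a linear program for vectors $v_0,\dots,v_n\in\mathbb R^m$ of $\ell_1$-norm at most $N$, where $v_0=(1,0,\dots,0)$. The constraints are that, for all $t<n$ and $j\in[m]$,

$$\Big|\sum_i v_t(i)\,\tilde p(x^i_{\le t}\,x_{t+1}\,x^j_{>t+1})-\sum_i v_{t+1}(i)\,\tilde p(x^i_{\le t+1}\,x^j_{>t+1})\Big|\le2N\tau.$$

It then thresholds $\hat p(x)=\sum_iv_n(i)\tilde p(x^i)$, and it outputs 0 if the program is infeasible.

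If $x$ is spanned, the expansions of its rows form a solution. For any solution, let $V_t=\sum_iv_t(i)p(x^i_{\le t}x_{>t})$, so that $V_0=p(x)$. With $p$ in place of $\tilde p$, the constraints hold with bound $4N\tau$. Expanding the column $x_{>t+1}$ gives $|V_t-V_{t+1}|\le4N^2\tau$. Hence $|\hat p(x)-p(x)|\le5nN^2\tau=\epsilon/4$ on spanned points, and the excess error is at most $\epsilon$. □

A hard instance must therefore use superpolynomially many hidden assignments.

## 4. A cryptosystem that withstands probes

Put $\kappa=\lceil\log q\rceil$, $\rho=\lambda\kappa$, $m=4\rho$, $d=5\rho$ and $W=16\rho^2$. We assume throughout that $\lambda$ is large.<sup>1</sup>

### 4.1. Sampling short preimages

For $w\in\mathbb Z_q^\lambda$, let $\mathrm{bin}(w)\in\{0,1\}^\rho$ be its binary expansion, and let $G$ be the matrix of powers of two with $G\,\mathrm{bin}(w)=w$. Our set of short vectors is

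$$\mathcal E=\{0,\dots,W-1\}^m\times\mathrm{bin}(\mathbb Z_q^\lambda)\subseteq\mathbb Z^d.$$

The next lemma combines the trapdoor of Micciancio and Peikert (2012) with rejection sampling in the style of Lyubashevsky and Wichs (2015). We prove it because we need exponentially small errors.

**LEMMA 1** *One can efficiently generate a matrix $A\in\mathbb Z_q^{\lambda\times d}$ and a trapdoor with the following properties.*

*(a) $A$ is within statistical distance $2^{-\lambda}$ of uniform.*

*(b) Let $\delta(A)$ be the distance of $Ae$ from uniform when $e$ is uniform in $\mathcal E$. Then $\mathbf E[\delta(A)]\le2^{-\lambda}$.*

*(c) For every generated $A$ and every $w$, the fiber $\{e\in\mathcal E:Ae=w\}$ is nonempty. Given the trapdoor, an efficient trial succeeds with probability at least $1/2$, and on success it returns a uniform element of the fiber.*

**Proof:** Choose $H\in\mathbb Z_q^{\lambda\times m}$ and $R\in\{0,1\}^{m\times\rho}$ uniformly. Let $A=[\,H\mid G-HR\,]$, with trapdoor $R$.

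We use the leftover hash lemma (Håstad, Impagliazzo, Levin & Luby, 1999): if $e'$ is uniform on $X\subseteq\mathbb Z_q^m$, then the distance of $He'$ from uniform has expectation at most $\sqrt{q^\lambda/|X|}$ over $H$. This is at most $2^{-3\rho/2}$ when $|X|\ge2^m$. Applying it to the $\rho$ columns of $R$ gives (a). Applying it to the first $m$ coordinates of $e$ gives (b).

For (c), draw $\xi$ uniformly from $\{-\rho,\dots,W-1\}^m$, and set

$$e''=\mathrm{bin}(w-H\xi),\qquad e'=\xi+Re''.$$

Then $A(e',e'')=w$. The trial succeeds if $(e',e'')\in\mathcal E$. The entries of $Re''$ lie in $[0,\rho]$, so each element of the fiber arises from exactly one $\xi$, namely $e'-Re''$. The output is therefore uniform on the fiber.

Success is certain if all entries of $\xi$ lie in $[0,W-1-\rho]$. This has probability at least $1-2\rho m/W=1/2$. □

### 4.2. Keys and ciphertexts

The scheme has two further parameters, an even number $\ell\le\lambda$ and an integer $M\ge2$.

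The *public key* consists of a uniform $w\in\mathbb Z_q^\lambda$ and independent matrices $A_{j,v}$ from Lemma 1, for $j\in[\ell]$ and $v\in[M]$.

A *secret key* $K=(u,e)$ is drawn as follows.

1. Choose independent uniform signs $u_{j,v}\in\{-1,1\}$.
2. Choose $a\in\mathbb Z_q^\lambda$ uniformly, and choose $r_1,\dots,r_\ell\in\mathbb Z_q^\lambda$ uniformly subject to $\sum_jr_j=w$.
3. For each $(j,v)$, choose $e_{j,v}\in\mathcal E$ uniformly subject to $A_{j,v}e_{j,v}=r_j+u_{j,v}a$.

The public key determines this distribution, and the trapdoors allow us to sample it.

To *encrypt* a bit $b$, choose a uniform *tag* $t\in[M]^\ell$, a uniform nonzero $s\in\mathbb Z_q^\lambda$, and noise from $\chi$. The ciphertext is $z=(t,z_0,z_1,\dots,z_\ell)$, where

$$z_0=\langle w,s\rangle+\eta_0+b\lfloor q/2\rfloor,\qquad z_j=A_{j,t_j}^{\top}s+\eta_j.$$

To *decrypt*, compute the phase

$$\varphi(K,z)=z_0-\sum_{j=1}^{\ell}\langle e_{j,t_j},z_j\rangle\pmod q.\tag{2}$$

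Let $J$ be the set of residues in $[q/4,3q/4)$. We set $\mathrm{Dec}(K,z)=1$ if the phase lies in $J$, and $\mathrm{Dec}(K,z)=0$ otherwise.

**LEMMA 2** *Let $\gamma=1/(4\sqrt\ell)$. For every public key and every encryption $z$ of $b$,*

$$\Pr_K[\mathrm{Dec}(K,z)=b]\ge\tfrac12+\gamma.$$

**Proof:** Let $U=\sum_ju_{j,t_j}$. Substitution in (2) gives

$$\varphi=b\lfloor q/2\rfloor-U\langle a,s\rangle+\Delta,\qquad|\Delta|\le E:=\lambda(1+\ell dW)=O(\lambda^5\kappa^3).$$

If $U=0$, decryption is correct. This event has probability $\binom{\ell}{\ell/2}2^{-\ell}\ge1/\sqrt{2\ell}$.

Now fix signs with $U\ne0$. Since $|U|<q$ and $s\ne0$, the value $\varphi-\Delta$ is uniform in $\mathbb Z_q$. The residues that decrypt to $b$ form a cyclic interval with at least $(q-1)/2$ elements. Decryption is correct whenever $\varphi-\Delta$ lies in this interval and outside its first and last $E$ elements. That has probability at least $1/2-3E/q$.

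The total probability is at least $1/2+1/(2\sqrt{2\ell})-3E/q$. Since $E/q=o(1/\sqrt\lambda)$ and $\ell\le\lambda$, the lemma follows. □

### 4.3. Security

A *$B$-probe* is a circuit with one output bit that takes $B$ secret keys as input. It is answered by evaluating it on $B$ freshly drawn keys.

An adversary receives the public key and submits probes adaptively. After its last probe it receives an encryption of a uniform bit $b$, and it guesses $b$. Its *advantage* is its probability of success minus $1/2$.

**THEOREM 3** *An adversary of size $S$ that makes at most $T$ $B$-probes has advantage at most*

$$T\sqrt{2^B/M^\ell}\;+\;3TB\ell M\,2^{-\lambda}\;+\;\mathrm{Adv}\big(\lambda,(STBM\lambda)^{O(1)}\big).$$

**Proof:** Draw the tag $t$ of the final ciphertext at the outset, without revealing it. We change the experiment in four steps.

*Step 1: make every key fail on $t$.* Let $\pi_t(u)=\prod_ju_{j,t_j}$ and $\theta=-(-1)^{\ell/2}$. We now draw every key conditioned on $\pi_t(u)=\theta$. This forces $U=\sum_ju_{j,t_j}\ne0$, because $U=0$ requires exactly $\ell/2$ negative signs.

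The conditioned distribution has density $1+\theta\pi_t(u)$ relative to the original. So the probability that a probe $C$ returns 1 changes by

$$\Delta_C(t)=\sum_{\emptyset\ne I\subseteq[B]}\theta^{|I|}\,\widehat C(t,I),\qquad\widehat C(t,I)=\mathbf E\Big[C(K^1,\dots,K^B)\prod_{i\in I}\pi_t(u^i)\Big].$$

The products here are distinct parities of independent uniform signs, one for each pair $(t,I)$, so they are orthonormal. Bessel's inequality gives $\sum_{t,I}\widehat C(t,I)^2\le1$. By Cauchy–Schwarz,

$$\mathbf E_t|\Delta_C(t)|\le\sqrt{2^B/M^\ell}\qquad\text{for every fixed }C.\tag{3}$$

Couple the two experiments so that they use the same public key, tag and adversary's coins, and so that answers to identical probes agree as often as possible. Let $C_i$ be the $i$th probe of the original experiment. The probability that the first disagreement occurs at probe $i$ is at most $\mathbf E|\Delta_{C_i}(t)|$. In the original experiment, the public key and $C_i$ are independent of $t$, so (3) applies. This step therefore costs at most $T\sqrt{2^B/M^\ell}$.

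*Step 2: dispense with the trapdoors selected by $t$.* Write $A_j^*=A_{j,t_j}$, $u_j^*=u_{j,t_j}$ and $e_j^*=e_{j,t_j}$. For fixed signs, consider the map

$$(r_1,\dots,r_\ell,a)\longmapsto(w_1,\dots,w_\ell),\qquad w_j=r_j+u_j^*a,$$

on the set where $\sum_jr_j=w$. As $U$ is invertible modulo $q$, this is a bijection onto $(\mathbb Z_q^\lambda)^\ell$. Its inverse is

$$a=U^{-1}\Big(\sum_jw_j-w\Big),\qquad r_j=w_j-u_j^*a.\tag{4}$$

The $w_j$ are thus independent and uniform, and $e_j^*$ is uniform in the fiber of $A_j^*$ over $w_j$.

We now reverse the order of sampling. We draw each $e_j^*$ uniformly from $\mathcal E$, set $w_j=A_j^*e_j^*$, and obtain $a$ and the $r_j$ from (4). The other $e_{j,v}$ are drawn with their own trapdoors.

This changes the distribution of one key by at most $\sum_j\delta(A_j^*)$. By Lemma 1(b), the cost over all $TB$ keys is at most $TB\ell\,2^{-\lambda}$. We also limit each use of a trapdoor to $\lambda$ trials, which costs at most $TB\ell M\,2^{-\lambda}$.

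*Step 3: make the selected matrices uniform.* The trapdoors of the $A_j^*$ are no longer used. We replace these matrices by uniform ones, and we allow $s=0$ in the final ciphertext. By Lemma 1(a), this costs at most $(\ell+1)2^{-\lambda}$.

*Step 4: apply LWE.* The matrix $[\,w\mid A_1^*\mid\cdots\mid A_\ell^*\,]$ is uniform and has $1+\ell d\le\lambda^3$ columns. The final ciphertext consists of $t$ and an LWE sample for this matrix, with $b\lfloor q/2\rfloor$ added to the first entry.

Given the matrix and the sample, a circuit of size $(STBM\lambda)^{O(1)}$ can run the whole experiment, generating the other matrices itself. So we may replace the sample by a uniform vector at the cost of the last term in the theorem. The adversary's view is then independent of $b$. Adding the four costs completes the proof. □

## 5. Intractability of learning with membership queries

We first record how a representation of decryption yields hard instances.

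**LEMMA 3** *Let $\lambda,\ell,M,B\le n$ and $T\ge n$ be functions of $n$, with $\lambda\to\infty$ and $M^\ell\ge2^BT^{10}$. Assume either LWE($\alpha$) with $\log T=o(\lambda^\alpha)$, or polynomial LWE with $T=\lambda^{O(1)}$.*

*Suppose that $f$, a map $X$ and a randomized map $Y$ have circuits of size polynomial in $n$. Suppose also that, for every public key and every encryption $z$ of $b$,*

$$\Pr\big[f(X(z),Y(K^1,\dots,K^B))=b\big]\ge\frac{1+\Gamma}2,$$

*where $\Gamma>0$ and the keys are fresh. Let $D$ be the distribution of $X(z)$ for an encryption of a uniform bit, and let $\mu$ be the distribution of $Y(K^1,\dots,K^B)$. Then these instances form a $T$-hard family with gap $\Gamma$.*

**Proof:** By hypothesis the gap is $\Gamma$, and $b_p(X(z))$ is the plaintext of $z$.

An adversary can simulate any learner of time $T$. A membership query at $x$ is the probe $f(x,Y(\cdot))$, with fresh coins for $Y$ wired in. For a random example, the adversary encrypts a random bit, applies $X$, and obtains the label by a probe.

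Let $h$ be the resulting hypothesis, and let $R=2\Pr_D[h=b_p]-1$. Given the final ciphertext $z$, the adversary makes its own encryption $z'$ of a uniform bit $b'$. It guesses $h(X(z))\oplus h(X(z'))\oplus b'$. The guess is correct when $h$ is right on both ciphertexts or wrong on both, so the advantage is $\mathbf E[R^2]/2$.

Under our hypotheses, each of the three terms in Theorem 3 is at most $T^{-4}$ for large $n$. Hence $\mathbf E[R^2]\le6T^{-4}$, and Markov's inequality gives $\Pr[|R|>2/T]\le1/T$. □

### 5.1. Monotone 2-CNF

**THEOREM 4** *Assume LWE($\alpha$) with $1/2<\alpha<1$, and let $0<c<(2\alpha-1)/(1+\alpha)$. Then $\Phi_n$ has a $T$-hard family of instances with $T=n^{(\log n)^c}$ and gap $n^{-o(1)}$. In particular, under this assumption, $k$-CNF with hidden variables is not efficiently learnable for any $k\ge2$, even with membership queries.*

**Proof:** We cut the inner product (2) into a few pieces and let the hidden variables guess the value of each piece. The encoding that lets a conjunction check a table entry follows Daniely and Vardi (2021). A related division of LWE vectors into blocks appears in Bangachev, Bresler, Tiegel and Vaikuntanathan (2025).

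Let $\nu=\log n$. The bound on $c$ allows us to fix $\zeta$ with $(1+c)/\alpha<\zeta<2-c$. Set

$$\lambda=\lceil\nu^\zeta\rceil,\qquad M=2^{\lceil\nu/4\rceil},\qquad\ell=2\lceil21\nu^c\rceil,\qquad B=1.\tag{5}$$

Then $\ell\le\lambda$ and $M^\ell\ge T^{10.5}$. Also $\log T=\nu^{1+c}=o(\lambda^\alpha)$, so the numerical conditions of Lemma 3 hold.

Divide each $z_j$ with $j\ge1$ into blocks of at most $\lfloor\nu/(4\kappa)\rfloor$ coordinates, and let $z_0$ be one more block. Let $L$ be the total number of blocks. Since $\kappa=O(\log\nu)$ and $c+\zeta<2$,

$$L=O(\nu^{c+\zeta-1}\kappa^2),\qquad q^L=n^{o(1)}.$$

The *value* $\beta_i(z)$ of block $i$ consists of its coordinates, together with $t_j$ if the block belongs to $z_j$. A block has at most $Mn^{1/4}\le2\sqrt n$ possible values. Equation (2) takes the form

$$\varphi(K,z)=\sum_{i=1}^L\varphi_i\big(K,\beta_i(z)\big),$$

where each $\varphi_i$ is an efficiently computable function into $\mathbb Z_q$.

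We use one clause $x_{i,\beta}\vee y_{i,\beta}$ for each block $i$ and each possible value $\beta$. There are fewer than $n$ of these, and all remaining visible variables are set to 1. The map $X$ sets $x_{i,\beta}=0$ exactly when $\beta=\beta_i(z)$. Note that $\Phi_n(X(z),1^n)=1$ and $\Phi_n(X(z),0^n)=0$.

Given $K$, define a hidden assignment $y'$ as follows. Draw $g\in\mathbb Z_q^L$ uniformly. If $\sum_ig_i\notin J$, let $y'=0^n$. Otherwise set $y'_{i,\beta}=1$ exactly when $\varphi_i(K,\beta)=g_i$, and set the unused hidden variables to 0.

Then $\Phi_n(X(z),y')=1$ exactly when $\sum_ig_i\in J$ and $g_i=\varphi_i(K,\beta_i(z))$ for all $i$. Writing $P(z)=\Pr_K[\mathrm{Dec}(K,z)=1]$, we get

$$\Pr[\Phi_n(X(z),y')=1]=q^{-L}P(z).$$

Finally, let $Y$ output $y'$ with probability $1/2$, output $1^n$ with probability $1/2-q^{-L}/4$, and output $0^n$ otherwise. Then

$$p(X(z))=\frac12+\frac{q^{-L}}2\Big(P(z)-\frac12\Big).$$

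By Lemma 2, Lemma 3 applies with $\Gamma=\gamma q^{-L}=n^{-o(1)}$. □

In this construction the learner knows the formula and can sample $D$ by itself. Since the public key determines $\mu$, it even holds an exact description of the target p-concept. By Theorem 1, a majority of $n^{o(1)}$ conjunctions has excess error at most $\Gamma/3$. Yet the learner cannot find any circuit that does as well.

### 5.2. The number of hidden assignments

We now show that the polynomial dependence on $N$ in Theorem 2 is necessary.

**COROLLARY 1** *Under the assumptions of Theorem 4, there is an $\epsilon=n^{-o(1)}$ such that the following holds for all large $n$ and all $N\ge n^2$. A learner for $\Phi_n$ of time $n^{(\log n)^c}$ that achieves excess error $\epsilon$ with probability $2/3$ whenever $\mu$ has support size at most $N$ must use more than $\sqrt N/10$ examples and queries.*

*Consequently, the instances with support size at most $N(n)$ are efficiently learnable with queries if and only if $N(n)$ is polynomially bounded.*

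**Proof:** Take an instance from Theorem 4, with gap $\Gamma$. Replace $\mu$ by the uniform distribution on $N$ independent draws from $\mu$.

Since $N\Gamma^2\ge n^{2-o(1)}$, Hoeffding's inequality shows that, with probability $1-o(1)$, this changes $p$ by at most $\Gamma/4$ at all $2^n$ points. The new instance then has gap $\Gamma/2$ and the same Bayes predictor on the support of $D$.

Each label uses one of the $N$ draws, chosen at random. If the learner obtains at most $\sqrt N/10$ labels, then with probability at least $199/200$ no draw is used twice. Its run can thus be coupled with a run on the original instance, so that the two agree with that probability. By Theorem 4, its excess error exceeds $\epsilon=\Gamma/5$ with probability at least $0.99$. Some fixed instance therefore defeats it.

The last statement follows from this and Theorem 2. □

### 5.3. Read-once formulas and weak learning

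In Theorem 4 the labels are very noisy. With one more level of gates we can make them nearly deterministic. Consider the monotone read-once formula

$$\Psi_n(x,y)=\Phi_n(x^{(1)},y^{(1)})\vee\cdots\vee\Phi_n(x^{(n)},y^{(n)}),$$

whose $n$ subformulas have disjoint sets of variables.

**THEOREM 5** *Assume LWE($\alpha$) with $1/2<\alpha<1$, and let $0<c<(2\alpha-1)/(1+3\alpha)$. Then $\Psi_n$ has a $T$-hard family of instances with $T=n^{(\log n)^c}$ and Bayes error at most $\exp(-(\log n)^c)$.*

**Proof:** Fix $\zeta$ with $(1+c)/\alpha<\zeta<2-3c$. Choose $\lambda$, $M$ and $\ell$ as in (5), and form the same $L$ blocks. Let $B$ be the least odd integer that is at least $8\ell\nu^c$.

Then $B=O(\nu^{2c})$, so $2^B\le\sqrt T$ and the numerical conditions of Lemma 3 hold. Moreover $BL\kappa=O(\nu^{3c+\zeta-1}\kappa^3)=o(\nu)$, so $q^{BL}\le n$.

Call a tuple $(g^1,\dots,g^B)\in(\mathbb Z_q^L)^B$ *accepting* if $\sum_ig^j_i\in J$ for a majority of the indices $j$. Assign a separate subformula to each accepting tuple. In that subformula, set $y_{i,\beta}=1$ exactly when $\varphi_i(K^j,\beta)=g_i^j$ for all $j\in[B]$. Set all other hidden variables to 0. Give every subformula a copy of the visible assignment $X(z)$ from Theorem 4.

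A subformula is satisfied exactly when its tuple lists the true values $\varphi_i(K^j,\beta_i(z))$. Hence $\Psi_n$ computes the majority of the $B$ bits $\mathrm{Dec}(K^j,z)$. By Lemma 2 and Hoeffding's inequality, this differs from the plaintext with probability at most $\exp(-2\gamma^2B)\le\exp(-\nu^c)$. Now apply Lemma 3. □

### 5.4. Halfspaces with hidden coefficients

We needed subexponential LWE only because a conjunction must guess the pieces of an inner product. A halfspace can compute the inner product directly.

Let $f(x,y)=\mathbf 1[\langle\omega,x\rangle\ge\theta]$, where $x\in\mathbb Q^n$ is visible and $y=(\omega,\theta)$ is hidden. Queries may be made at any rational point.

**THEOREM 6** *Assume polynomial LWE. Then $f$ has a family of instances with gap $n^{-6}$ that is $n^C$-hard for every constant $C\ge1$. The examples and the hidden coefficients are integers of magnitude polynomial in $n$.*

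**Proof:** Take $\lambda=\lfloor n^{1/3}\rfloor$, $\ell=2\lfloor\lambda/2\rfloor$, $M=2$ and $B=1$. The numerical conditions of Lemma 3 hold for $T=n^C$.

Represent residues by integers in $[0,q)$. The vector $X(z)$ has one coordinate $z_0$ and one block for each pair $(j,v)$. That block equals $z_j$ if $v=t_j$ and is zero otherwise. This uses $1+2\ell d\le n$ coordinates, and the rest are zero.

For a key $K$, let $\omega_K$ have first coordinate 1 and block $(j,v)$ equal to $-e_{j,v}\bmod q$. Then $Z=\langle\omega_K,X(z)\rangle$ is an integer in $[0,\Lambda)$, where $\Lambda=nq^2$. It is congruent to $\varphi(K,z)$ modulo $q$.

Let $F(Z)=\mathbf 1[Z\bmod q\in J]$, so that $F(0)=F(\Lambda)=0$. Draw $\theta$ uniformly from $[\Lambda]$, and let $\sigma=F(\theta)-F(\theta-1)$. Choose a halfspace as follows:

- if $\sigma=1$, use $Z\ge\theta$;
- if $\sigma=-1$, use $-Z\ge1-\theta$;
- if $\sigma=0$, use a uniformly random constant function.

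Given $K$ and $\theta$, the acceptance probability is $\frac12+\sigma(\mathbf 1[Z\ge\theta]-\frac12)$. The average over $\theta$ telescopes to $\frac12+F(Z)/\Lambda$.

With probability $1/2$, let $Y$ output this halfspace. Otherwise let it output a constant function, equal to 1 with probability $1/2-1/(2\Lambda)$. Then

$$p(X(z))=\frac12+\frac1{2\Lambda}\Big(P(z)-\frac12\Big).$$

Since $q\le2n^2$, Lemma 3 applies with $\Gamma=\gamma/\Lambda\ge n^{-6}$. □

### 5.5. Application: coverage functions

A normalized *coverage function* has the form $F(Z)=\Pr[S\cap Z\ne\emptyset]$ for $Z\subseteq[n]$, where $S$ is a random subset of $[n]$. Badanidiyuru et al. (2012) showed that every coverage function has a polynomial-size approximation that is accurate everywhere. Feldman and Kothari (2014) point out that no efficient way to find one is known, even with value queries. We rule this out when the values are approximate, even if the approximation need only be accurate on average.

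**COROLLARY 2** *Assume subexponential LWE. There is a $c>0$ such that, with $T=n^{(\log n)^c}$, no algorithm of time $T$ learns normalized coverage functions to mean absolute error $1/n$ under every distribution, given examples and value queries whose values are guaranteed only to within $1/T$.*

**Proof:** In $\Phi_n$, let $Z$ and $S$ be the sets of zero coordinates of $x$ and $y$. Then $1-p(x)=F(Z)$.

With overwhelming probability, $O(nT^2)$ membership queries supply one value of $F$ to within $1/T$. The supposed algorithm would thus give a learner for $\Phi_n$ of time $T^{O(1)}$ with excess error at most $2/n$. For small $c$, this contradicts Theorem 4 applied with a slightly larger exponent. □

## 6. Open Problems

Theorem 4 excludes time polynomial in $n$ and $1/\epsilon$, but it says nothing about fixed $\epsilon$. Do membership queries allow $\Phi_n$ to be learned in polynomial time for each constant excess error? Theorem 5 gives a negative answer only at depth three.

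Our hidden variables are highly correlated. Is monotone CNF of unbounded width still hard with queries when the hidden variables are independent fair coins?

Finally, we rely on the fact that each query sees a fresh hidden assignment and returns one bit. A learner given exact values of $p$ could condition on very rare events, and Theorem 3 would no longer apply. We do not know whether coverage functions can be learned under every distribution from exact value queries.

## Notes

1. We allow circuits to draw uniform elements of finite ranges such as $\mathbb Z_q$. Fair coins simulate each such draw to within $2^{-\lambda}$ at polynomial cost, which affects none of the results of Section 5.
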